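# The Pickup and Delivery Problem: A Limit Theorem for the Optimal Route Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single vehicle of unlimited capacity serves $n$ customers whose origin-destination pairs are drawn independently from a probability density with bounded support in $\mathbb R^D\times\mathbb R^D$, $D\ge2$. This paper proves that the length of the shortest feasible route, divided by $n^{1-1/D}$, converges almost surely to a constant. For uniform demand in the plane, this answers a question left open in 1985, when Haimovich refuted the limit conjectured by Stein. The value of the constant is not determined.

**Keywords**—Pickup and delivery problem, Dial-a-ride problem, Probabilistic analysis, Random regular graphs.

## 1. INTRODUCTION

In the Pickup and Delivery Problem (PDP), a vehicle carries each of $n$ customers from an origin to a destination. Ruland and Rodin [1] study the single vehicle, uncapacitated case as a Traveling Salesman Problem (TSP) with precedence conditions. They test their algorithm on randomly chosen locations and mention the unit square as a comparable source of instances.

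For the TSP, the optimal value of such instances is described by the theorem of Beardwood, Halton, and Hammersley [2]. The shortest tour through $n$ uniform points in a region of area $a$ has length asymptotic to $\beta_{\rm TSP}\sqrt{an}$. In 1978, Stein [3] proposed the same law for the PDP with the constant $\frac43\sqrt2\,\beta_{\rm TSP}$, which is attained by sweeping the region twice. Haimovich [4] refuted this conjecture and recorded the existence of a limit as an open question. We know of no later resolution.

Here the limit is shown to exist. The result holds in every dimension $D\ge2$ and for every joint density of origin and destination with bounded support.

The usual proofs of such laws [5,6] divide the region into cells and solve each cell separately. In the PDP, almost every customer links two different cells. We keep these links, and show that the PDP is asymptotically a finite-state optimization problem on a random regular graph whose vertices are the cells.

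Limits for problems on random graphs have been obtained by interpolation [7–9]. That method requires a convexity property of the edge costs, which the precedence condition does not supply. Convergence without convexity is the subject of conjectures in [10,11], and [11] proves it under a second moment hypothesis. Sections 4–7 prove the statement needed here, which allows arbitrary finite costs on graphs of even degree. Ideas taken from other work are credited where they are used.

## 2. THE RANDOM PICKUP AND DELIVERY PROBLEM

As in [1], customer $i$ has origin $+i$ and destination $-i$. A *feasible route* runs from a depot $+0$ to a depot $-0$ through all $2n$ stops, and visits $+i$ before $-i$ for every $i$. Distances are Euclidean and the depots are fixed. The pairs $(+i,-i)$ are independent with density $f$, and $L_n$ is the length of a shortest feasible route. Put $\alpha=1-1/D$.

**THEOREM 2.1.** *Let $D\ge2$, and let $f$ be a probability density with bounded support in $\mathbb R^D\times\mathbb R^D$. There is a constant $c(f)\in(0,\infty)$ such that*
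$$L_n/n^{\alpha}\longrightarrow c(f)$$
*almost surely and in mean. If origin and destination are independent and uniform on a bounded measurable set of volume $a>0$, then $c(f)=c_D\,a^{1/D}$, where $c_D$ depends only on $D$.*

The theorem is reduced to a statement about random graphs in Section 3. By scaling, all points may be taken in the unit cube. Any $t$ points of the cube lie on a closed tour of length at most $Ct^\alpha$ [12]. In Sections 2 and 3, $C$ denotes constants depending only on $D$. The first lemma follows the smoothness argument of Rhee [6].

**LEMMA 2.2.** *Adding or removing $t$ customers changes the optimal length by at most $Ct^\alpha$. Consequently, $L_n-\mathbb EL_n=o(n^\alpha)$ almost surely, and for two densities $f,g$,*
$$|\mathbb EL_n(f)-\mathbb EL_n(g)|\le C\,(n\|f-g\|_1)^\alpha. \tag{1}$$

**PROOF.** Removing customers does not lengthen a route. New customers can be served by a tour of their origins followed by a tour of their destinations. This proves the first statement. Inequality (1) follows by a maximal coupling and Jensen's inequality.

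In a product of $n$ probability spaces, the points at Hamming distance at least $\delta n$ from a set of measure at least $1/2$ have measure at most $2e^{-\delta^2n/2}$. Hence $L_n$ is within $C(\delta n)^\alpha$ of its median, except with probability $4e^{-\delta^2n/2}$. Since $L_n\le Cn^\alpha$, the Borel–Cantelli lemma completes the proof. ∎

Divide the stops of a route into $K$ consecutive *phases*, each with at most $\lceil 2n/K\rceil$ stops. A customer is *tied* if both of its stops fall in one phase.

**LEMMA 2.3.** *Let $f$ be bounded and $0<\theta<1/3$. There is a $K$, depending only on $D$, $\theta$, and $\|f\|_\infty$, such that with probability tending to one an optimal route has at most $\theta n$ tied customers.*

**PROOF.** Fix an ordering of the $2n$ stops. By the exponential Markov inequality, the path in this order has length at most $Cn^\alpha$ with probability at most
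$$\|f\|_\infty^n\,e^{Cn}\Big(\int_{\mathbb R^D}e^{-n^{1/D}|z|}\,dz\Big)^{2n-1}\le C_1^n\,n^{-2n},$$
where $C_1$ depends only on $D$ and $\|f\|_\infty$. For large $n$, a uniformly random ordering ties $\lceil\theta n\rceil$ specified customers with probability at most $(3/K)^{\theta n}$, where $K>3$. The expected number of short orderings with at least $\theta n$ ties is therefore at most
$$(2n)!\,2^n(3/K)^{\theta n}C_1^nn^{-2n}\le\big(8C_1(3/K)^\theta\big)^n.$$
This tends to zero when $K$ is large. ∎

## 3. NETWORK FORMULATION

Fix an even integer $d\ge4$, a finite set $\Xi$ of *types* with a positive probability distribution $p$, and a finite set $S$ of *states*. A *network* $\Gamma$ on $N$ vertices consists of a type $\xi_v$ for each vertex $v$ and a perfect matching of the *half-edges* $h=(v,i)$, $1\le i\le d$. The index $i$ is the *port* of $h$, and $h'$ denotes the partner of $h$. Under the law $Q_N$, the types are independent with distribution $p$ and the matching is uniform and independent of them.

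Given states $s=(s_v)$, the *descriptor* of $h=(v,i)$ is $z_h=(i,\xi_v,s_v)$. For a real function $w$ of two descriptors, put
$$W(\Gamma,s)=\sum_h w(z_h,z_{h'}),\qquad W^*(\Gamma)=\min_sW(\Gamma,s).$$

**THEOREM 3.1.** *For every such $d,\Xi,p,S$, and $w$, the sequence $\mathbb E_{Q_N}W^*/N$ converges.*

This is proved in Section 7. We first deduce the routing theorem.

**PROOF OF THEOREM 2.1.** By Lemma 2.2, it suffices to prove that $\mathbb EL_n/n^\alpha$ converges for an $L^1$-dense set of densities. So divide the unit cube into equal subcubes, called *blocks*, and let $f$ be constant and rational on each product of two blocks. Let $q$ be a common denominator of its values and $B\ge\|f\|_\infty$ an integer. The parameters $\Lambda,\lambda\ge1$, $\theta$, and $d$ are chosen at the end, and $K$ is given by Lemma 2.3.

*The cells.* Refine the blocks into $N$ equal cubic cells, where $V:=dN=(4B+o(1))n$. Enlarge the cube to side $\ell=V^{1/D}$, so that a cell has side $d^{1/D}$. Place $d$ independent uniform *candidates* in each cell. Give each candidate a uniform sign and a uniform mark in $\{1,\dots,qB\}$, and match the candidates uniformly at random.

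A matched pair is *accepted* if its signs differ and the mark of the positive candidate is at most $qf(x/\ell,y/\ell)$. Here $x$ and $y$ are the positions of the positive and negative candidates. Accepted pairs are the customers of an instance $\mathcal I$, with origin $x$ and destination $y$.

If the $V$ candidates were instead independent and uniform in the whole cube, the accepted pairs would form an instance $\mathcal I'$ of $(1+o(1))n$ independent customers. Its expected optimum is $\ell\,\mathbb EL_n+o(V)$. Moving surplus candidates into deficient cells couples $\mathcal I'$ with $\mathcal I$. The expected number moved is at most $N\sqrt d=Vd^{-1/2}$.

*The network.* The cells are the vertices and the candidates are the half-edges. The type of a cell records its block, its signs and marks, and the positions of its candidates within the cell, rounded to within $1/d$.

A state selects some of the ports, partitions them into paths, and gives each path a phase in $\{1,\dots,K\}$. Single points count as paths. The cost of a state is the rounded length of its paths plus $\lambda$ for each path. An accepted pair costs $\Lambda$ unless both stops are selected and the origin has the strictly smaller phase. Other pairs cost nothing.

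This cost has the form $W$. After a random renumbering of the cells, the types can be coupled with independent types so that $O(\sqrt N)$ of them differ in expectation. By Theorem 3.1, $\mathbb EW^*/V$ converges.

*From a route to states.* Divide an optimal route of $\mathcal I'$ into $K$ phases, and shortcut the customers with a moved candidate. Cut the route at each change of phase and at each edge between different cells. The resulting paths define states.

A removed edge of length at least $\lambda$ pays for the path that it creates. A shorter edge between different cells starts within $\lambda$ of a cell boundary, and the expected number of such candidates is at most $2D\lambda d^{-1/D}V$. Only tied customers and pairs with a moved candidate are charged $\Lambda$. Since always $W^*\le\Lambda V$, Lemma 2.3 gives
$$\frac{\mathbb EW^*}{V}\le\frac{\ell\,\mathbb EL_n}{V}+\Lambda\theta+C(\Lambda+\lambda^2)d^{-1/D}+o(1). \tag{2}$$
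The parameters will make these error terms less than one, so $\mathbb EW^*\le CV$.

*From states to a route.* Optimal states have at most $W^*/\lambda$ paths and at most $W^*/\Lambda$ charged customers. For each phase, take its paths and add a short closed tour through their endpoints. Then add alternate edges of a short tour through the vertices of odd degree. The result is connected and Eulerian, and the added length is at most $C\ell(W^*/\lambda)^\alpha$.

Visit the origins of the charged customers, then the $K$ phases in order, and then the destinations of the charged customers. Shortcutting gives a feasible route for $\mathcal I$ of length at most
$$W^*+2V/d+C\ell\big(K(W^*/\lambda)^\alpha+(W^*/\Lambda)^\alpha+K\big).$$
Now $\ell V^\alpha=V$. Jensen's inequality, and Lemma 2.2 applied to the moved candidates, give
$$\frac{\ell\,\mathbb EL_n}{V}\le\frac{\mathbb EW^*}{V}+C\big(\Lambda^{-\alpha}+K\lambda^{-\alpha}+d^{-\alpha/2}\big)+o(1). \tag{3}$$

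Choosing $\Lambda,\theta,K,\lambda,d$ in this order makes the errors in (2) and (3) arbitrarily small. Thus $\ell\,\mathbb EL_n/V=\mathbb EL_n/V^\alpha$ converges. The limit is positive by the theorem of [2] applied to the origins.

Finally, permuting the blocks does not change the law of $W^*$, so it does not change $c(f)$. A measurable set of volume $a$ can be approximated by a union of small blocks, and these can be permuted to approximate a cube of volume $a$. The last statement now follows from (1) and scaling. ∎

## 4. COLORINGS AND CHANNELS

The proof of Theorem 3.1 starts from good solutions along one sequence of sizes $N$. Their local statistics are then planted in networks of every size. The task is to show that the planted networks are close in relative entropy to $Q_N$.

Normalize $w$ so that $0\le w\le1$. Write $H$ for entropy, $h_2$ for binary entropy, $I$ for mutual information, and $\mathrm{KL}(\Gamma)$ for the relative entropy of the law of $\Gamma$ with respect to $Q_N$.

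Changing one type changes $W^*$ by at most $2d$. A *switch*, which rematches the ends of two edges, changes it by at most $4$. The usual exposure martingale [13] gives $\mathbb E_{Q_N}e^{t(W^*-\mathbb EW^*)}\le e^{C_dt^2N}$ for real $t$. By the variational formula for relative entropy, every random network $\Gamma$ satisfies
$$\mathbb E_{Q_N}W^*\le\mathbb EW^*(\Gamma)+2\sqrt{C_dN\,\mathrm{KL}(\Gamma)}. \tag{4}$$

### 4.1. Colorings

Let $A$ be a finite set of *colors* with an involution $c\mapsto\bar c$. A *coloring* gives each half-edge a color so that $c(h')=\overline{c(h)}$. The *label* of a vertex is $x=(\xi,x_1,\dots,x_d)$, its type together with the colors at its ports.

A *star law* is a distribution $\mu$ on labels whose type marginal is $p$ and for which $\nu(c):=\frac1d\sum_i\mu(x_i=c)$ satisfies $\nu(\bar c)=\nu(c)$. It is *positive* if every label has positive probability. Put
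$$\Sigma(\mu)=H(\mu)-H(p)-\tfrac d2H(\nu).$$
The next lemma is the first moment bound of [14,15].

**LEMMA 4.1.** *For $\eta>0$, a star law $\mu$ has a neighborhood with the following property. For large $N$, the $Q_N$-probability that some coloring has label frequencies in this neighborhood is at most $e^{N(\Sigma(\mu)+\eta)}$.*

**PROOF.** There are polynomially many frequency vectors. For a vector near $\mu$, Stirling's formula gives the following estimates, up to arbitrarily small errors in the exponential rate. There are $e^{NH(\mu)}$ label sequences. The types of each occur with probability $e^{-NH(p)}$. A uniform matching respects its colors with probability at most $e^{-dNH(\nu)/2}$. ∎

For positive $\mu$, the *Markov tree* is the following labeled $d$-regular tree. The root has law $\mu$. Across a half-edge of color $c$, the label $x$ and port $i$ of the neighbor are drawn from $\mu\otimes\text{uniform}$, conditioned on $x_i=\bar c$.

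The *branch* of a half-edge $h$ is the side of its edge that contains $h$. In the Markov tree, the two branches of an edge are independent given its color. A colored network is *$(\rho,\zeta)$-Markov* if the ball of radius $\rho$ about a uniform vertex, with ports and labels, is within total variation distance $\zeta$ of the corresponding ball in the Markov tree.

### 4.2. Channels

Fix a positive $\mu$. A *channel* produces a random output from a color with prior $\nu$. It is identified with the law $\pi$ of the posterior distribution $m$ of the color. Given the color $c$, the posterior has law $(m(c)/\nu(c))\,\pi(dm)$.

Write $\pi\preceq\pi'$ if the output of $\pi$ can be simulated from that of $\pi'$. This is Blackwell's order [16]. Integrals of convex functions of $m$ increase with it. By martingale convergence, an increasing sequence converges weakly to a channel that dominates all of its terms.

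Two experiments are associated with $\pi$.

- In the *edge experiment*, $c\sim\nu$, and $Y,Y'$ are independent outputs on $c,\bar c$.
- In the *star experiment*, $x\sim\mu$, and $Y_1,\dots,Y_d$ are independent outputs on $\bar x_1,\dots,\bar x_d$.

Let $T\pi$ be the channel whose input is $x_i$ and whose output is $(i,\xi,(Y_j)_{j\ne i})$, for a uniform port $i$. This is one step of belief propagation. The map $T$ is monotone, and it is weakly continuous by Bayes' formula. Define the Bethe functional and its largest value at a fixed point by
$$J(\pi)=\tfrac d2I(c;Y,Y')-I(x;Y_1,\dots,Y_d\mid\xi),\qquad J^*(\mu)=\sup_{T\pi=\pi}J(\pi).$$
Fixed points exist, since the iterates of the uninformative channel increase.

The posteriors in the edge experiment, and the type and posteriors in the star experiment, have the following densities with respect to the product laws:
$$\chi(m,m')=\sum_c\frac{m(c)m'(\bar c)}{\nu(c)},\qquad \psi_\xi(m_1,\dots,m_d)=\sum_{x_1,\dots,x_d}\frac{\mu(x)}{p(\xi)}\prod_i\frac{m_i(\bar x_i)}{\nu(x_i)}.$$
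The corresponding relative entropies are $2I(c;Y)-I(c;Y,Y')$ and $dI(c;Y)-I(x;Y_1,\dots,Y_d\mid\xi)$. Therefore
$$J(\pi)=\sum_\xi p(\xi)\int\psi_\xi\log\psi_\xi\,d\pi^{\otimes d}-\frac d2\int\chi\log\chi\,d\pi^{\otimes2}. \tag{5}$$
In particular, $J$ is continuous. Formula (5) and Bayes' formula also extend $J$ and $T$ continuously to laws $\pi$ whose mean is only close to $\nu$.

## 5. PLANTED COLORINGS

This section uses the cavity scheme of Aizenman, Sims, and Starr [17] and the pinning method, as developed for inference problems in [18,19]. A related representation by fixed points, for the stochastic block model, is due to Dominguez and Mourrat [20].

**THEOREM 5.1.** *Let $\mu$ be a positive star law. There are random networks $\widetilde\Gamma_N$, for all large $N$, with colors on their half-edges, such that*

- *in probability, the label frequencies tend to $\mu$ and all but $o(N)$ edges respect the colors, and*
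- *$\limsup \mathrm{KL}(\widetilde\Gamma_N)/N\le J^*(\mu)$.*

**PROOF.** Put $b^0(c)=2\lceil\nu(c)(dN+N^{2/3})\rceil$. For $N^{5/6}\le t\le N$ and $|dt+2u-2dN|\le d$, define an ensemble $\mathcal E(t,u)$ as follows. Draw independent labels $x^1,\dots,x^t$ from $\mu$ and independent *reserve* colors $c_1,\dots,c_u$ from $\nu$. With $e_c$ denoting unit vectors, set
$$b=b^0-\sum_{v,i}e_{\bar x^v_i}-\sum_j(e_{c_j}+e_{\bar c_j}). \tag{6}$$
Choose uniformly a color-respecting partial matching that leaves $b(c)$ half-edges of each color $c$ *free*. The total number $F$ of free half-edges is deterministic.

By (6), the numbers of half-edges to be matched are equal for conjugate colors and even for self-conjugate colors. Except with probability $e^{-N^{0.1}}$, all color counts are within $N^{0.6}$ of their means. Then the matching exists and $b(c)=(2+o(1))\nu(c)N^{2/3}$. On the exceptional event, use any partial matching with $F$ free half-edges. This event changes the quantities below by $o(1)$ and is ignored.

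Each half-edge is *pinned*, meaning that its color is revealed, independently with probability $\theta\in[0,N^{-1/2}]$. The observation $O$ consists of the types, the partial matching, and the pins. Its reference law has independent types, a uniform partial matching with $F$ free half-edges, the same law of pin locations, and independent pin colors of law $\nu$. Let $\mathcal K(t,u)$ be the relative entropy of $O$ with respect to this law.

Put $u_t=d(2N-t)/2$. We estimate $\mathcal K(t+1,u_{t+1})-\mathcal K(t,u_t)$ by building both ensembles from $\mathcal E(t,u_{t+1})$. In the latter, let $\hat\pi$ be the empirical distribution of the posteriors $\mathbb P(c(g)=\cdot\mid O)$ over the free half-edges $g$.

*Step 1: Approximate independence.* Let $g_1,\dots,g_d$ be independent uniform free half-edges. Put
$$\Phi(\theta)=H\big(c(g_1),\dots,c(g_{d-1})\mid O,g_1,\dots,g_d\big).$$
Differentiating with respect to each pin probability, and keeping only the terms of the free half-edges, gives
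$$-\Phi'(\theta)\ge F\cdot I\big(c(g_1),\dots,c(g_{d-1});c(g_d)\mid O,g_1,\dots,g_d\big).$$
Since $\Phi$ is bounded, the average of this mutual information over $\theta$ is $O(N^{-1/6})$. By the chain rule and Pinsker's inequality, the joint posterior of the $d$ colors is then within $o(1)$ of the product of its marginals, in expected total variation. This holds uniformly in $t$ for all but an $o(1)$ fraction of the values $\theta$. Call these values *regular*.

*Step 2: The increment.* Draw $d/2$ more reserve colors. For each such color $c$, join uniformly chosen free half-edges of colors $c$ and $\bar c$. The result has law $\mathcal E(t,u_t)$.

Given all labels and the new matching, the list of added edges has density $1+o(1)$ with respect to a uniform list of oriented edges. Indeed, in either list the colors are asymptotically independent with law $\nu$, and the edges are uniform within their colors. So forgetting which edges were added changes the relative entropy by $o(1)$. By the chain rule, $\mathcal K(t,u_t)-\mathcal K(t,u_{t+1})$ is, up to $o(1)$, the conditional relative entropy of the $d$ chosen half-edges given $O$.

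Alternatively, add a vertex with label $x\sim\mu$, and attach each port $i$ to a uniform free half-edge of color $\bar x_i$. The result is $\mathcal E(t+1,u_{t+1})$, with the matching conditioned to have no loop or free half-edge at the last vertex. This condition fails with probability $O(N^{-1/6})$, both in the ensemble and in the reference law.

When the condition fails, exchange each offending half-edge with a uniform half-edge of the same color on an edge away from the last vertex. By symmetry this produces the conditioned law, and it changes $O(1)$ edges. The conditioning therefore changes the entropy of the observation, and its relative entropy, by $O(N^{-1/6}\log N)$. Pins at the new vertex contribute $O(\theta)$. Hence $\mathcal K(t+1,u_{t+1})-\mathcal K(t,u_{t+1})$ is, up to $o(1)$, the conditional relative entropy of the new type and its attachments given $O$.

Given the old colors, the densities of these two choices are $1+o(1)$ times a product of $d/2$ factors $\chi$, and $1+o(1)$ times $\psi_\xi$. The functions are evaluated at the point masses on the colors of the chosen half-edges. Given only $O$, the densities are the posterior means of these bounded functions. The increment is therefore bounded, and for regular $\theta$, Step 1 and (5) give
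$$\mathcal K(t+1,u_{t+1})-\mathcal K(t,u_t)=\mathbb EJ(\hat\pi)+o(1). \tag{7}$$

*Step 3: The fixed point equation.* Write $u=u_{t+1}$ and compare two constructions.

(a) Sample $\mathcal E(t+1,u-1)$ and mark a uniform free half-edge $h$.

(b) Sample $\mathcal E(t,u)$ and add a vertex with label $x\sim\mu$. Leave a uniform port free, call this half-edge $h$, and attach the other ports as in Step 2.

Up to the numbering of the vertices, their laws are within $o(1)$ in total variation. To see this, note that in (a), given the labels and the reserve, each half-edge is marked with probability $(1+o(1))/(d(t+1))$. With probability $1-o(1)$, the other ports of its vertex are matched to other vertices. Deleting that vertex leaves a uniform partial matching with uniform attachment points. The free counts are given by (6), with $c(h)$ as the last of $u$ reserve colors. Replacing this color by an independent one changes the law of the reserve counts by $o(1)$, because $u\to\infty$. This proves the claim, and it follows that the posteriors in (a) and (b) agree up to $o(1)$ in probability.

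Let $\hat\pi^+$ be the new empirical distribution of posteriors, and let $m_h$ be the posterior of $c(h)$. In (a), the conditional law of $m_h$ given $\hat\pi^+$ is $\hat\pi^+$.

In (b), the old posterior is reweighted, up to a factor $1+o(1)$, by a function of the colors of $d-1$ half-edges. This function is bounded above and away from zero, and the half-edges have a bounded density with respect to the uniform choice. For regular $\theta$, Step 1 then shows that $\hat\pi^+-\hat\pi\to0$ weakly in probability. It also shows that the conditional law of $m_h$ given $O$ is asymptotically $T\hat\pi$. Thus, for continuous $\phi$ and $g$,
$$\mathbb E\Big[\phi(\hat\pi)\Big(\int g\,dT\hat\pi-\int g\,d\hat\pi\Big)\Big]\to0.$$
Take $\phi$ to be the difference in parentheses. Every limit law of $\hat\pi$ along regular values is then supported on fixed points of $T$. By compactness, the right side of (7) is at most $J^*(\mu)+o(1)$, uniformly.

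*Step 4: Summation.* At $t=\lceil N^{5/6}\rceil$, the relative entropy is $O(t\log t)=o(N)$. Sum the increments and average over $\theta$. For some $\theta$, this gives $\mathcal K(N,u_N)\le(J^*(\mu)+o(1))N$. Discard the pins and match the free half-edges uniformly. These operations turn the reference law into $Q_N$ and do not increase relative entropy. ∎

## 6. AN OBSTRUCTION TO MARKOV COLORINGS

The same quantity $J$ limits the colorings that a random network can have. The proof uses monotonicity of the Bethe functional, a device from coding theory [21], and endogeny of a tree recursion in the sense of [22].

**THEOREM 6.1.** *Let $\mu$ be a positive star law, $T\pi=\pi$, and $\eta>0$. There are $\rho$ and $\zeta>0$ such that, for large $N$,*
$$Q_N\big(\Gamma\text{ has a }(\rho,\zeta)\text{-Markov coloring}\big)\le e^{-(J(\pi)-\eta)N}.$$

**PROOF.** From a Markov coloring we construct a second coloring with $\Sigma$ at most about $-J(\pi)$, and then apply Lemma 4.1.

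*Step 1: A perturbed fixed point.* A *hint* $U$ equals a given color with probability $\varepsilon$ and is blank otherwise. Let $U_\varepsilon\sigma$ be the channel $\sigma$ with an independent hint appended, and put $T_\varepsilon=TU_\varepsilon$. The sequence $\pi_0=\pi$, $\pi_{r+1}=T_\varepsilon\pi_r$ increases to a fixed point $\pi_\infty$ of $T_\varepsilon$. We claim that
$$J(U_\varepsilon\pi_\infty)\ge J(\pi)-O(\varepsilon), \tag{8}$$
with a constant depending only on $d$ and $|A|$.

Let $e(\sigma,\tau)=I(c;Y,Y',U)$ in the edge experiment with channel $\sigma$ on $c$, channel $\tau$ on $\bar c$, and one hint. This is symmetric in $\sigma$ and $\tau$. Let $v(\sigma)=I(x;(Y_i,U_i)_i\mid\xi)$ in the star experiment with a hint at each port. The functional $J_\varepsilon(\sigma)=\frac d2e(\sigma,\sigma)-v(\sigma)$ is within $O(\varepsilon)$ of both $J(\sigma)$ and $J(U_\varepsilon\sigma)$.

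Suppose $\sigma\preceq\tau=T_\varepsilon\sigma$, and generate each output $Y_i$ of $\sigma$ from an output $Y_i^+$ of $\tau$. Conditional independence gives
$$v(\tau)-v(\sigma)\le\sum_iI\big(x_i;Y_i^+\mid\xi,(Y_j,U_j)_j\big)=d\,[e(\tau,\tau)-e(\sigma,\tau)].$$
The equality holds because, for uniform $i$, the data $(i,\xi,(Y_j,U_j)_{j\ne i})$ are an output of $T_\varepsilon\sigma=\tau$ on $x_i$.

Conditioning on a further conditionally independent observation cannot increase the information supplied by $Y_i^+$. Hence
$$e(\tau,\sigma)-e(\sigma,\sigma)\ge e(\tau,\tau)-e(\sigma,\tau).$$
The two inequalities give $J_\varepsilon(\tau)\ge J_\varepsilon(\sigma)$. Applying this along the sequence $\pi_r$ proves (8).

*Step 2: Quantization.* Since $\mu$ is positive and $\pi_\infty$ is in the range of $T$, its posteriors satisfy $m(c)\ge\kappa$ for some $\kappa>0$. Choose $\delta>0$ with $(1-\varepsilon)(1+\delta+\delta/\kappa)\le1$. Partition these posteriors into finitely many classes, within each of which every coordinate varies by a factor of at most $1+\delta$. Let $\sigma$ be the channel that reports the class, but erases it with probability $\delta$. Then
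$$U_\varepsilon\sigma\succeq\pi_\infty. \tag{9}$$

To see this, draw $m$ from $\pi_\infty$ conditioned on the reported class, or from $\pi_\infty$ itself after an erasure. Given $c$, the resulting law $P_c$ has density at most $(1+\delta+\delta/\kappa)\,m(c)/\nu(c)$ with respect to $\pi_\infty$. So $(1-\varepsilon)P_c$ is dominated by the desired output law. Use this procedure when the hint is blank. When the hint reveals $c$, sample from the remainder, which has mass $\varepsilon$. This proves (9).

*Step 3: The posteriors are functions of the tree.* Consider a branch of the Markov tree, with an independent hint $U_g$ at every half-edge $g$. Its initial half-edge $h$ has level $0$. If $g$ has level $r$, the partners of the other half-edges at the vertex of $g$ have level $r+1$.

Let $\mathcal O_r$ consist of the ports and types at levels below $r$ and the hints at levels $1,\dots,r$. Let $\mathcal L_r$ contain, in addition, the vertex labels at levels below $r$.

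At level $r$, draw conditionally independent outputs $M_g$ of $\pi_\infty$, and compute the posteriors $M_g$ at lower levels by Bayes' rule. These constructions are consistent in $r$, since $T_\varepsilon\pi_\infty=\pi_\infty$. They therefore define a process on the whole branch. For each $r$, $M_h$ is the posterior of $c(h)$ given $\mathcal O_r$ and the $M_g$ at level $r$. Given $\mathcal L_r$, those $M_g$ are independent.

Let $Z_g$ be the class of $M_g$. Erase each $Z_g$ at level $r$ with probability $\delta$, and let $M^{(r)}$ be the posterior of $c(h)$ given $\mathcal O_r$ and what remains. By (9), its channel satisfies
$$T_\varepsilon^r\sigma\succeq T_\varepsilon^{r-1}T\pi_\infty\succeq T_\varepsilon^{r-1}T\pi=\pi_{r-1}.$$
Since $M^{(r)}$ is a conditional expectation of $M_h$,
$$\mathbb E|M_h-M^{(r)}|^2\le\int|m|^2d\pi_\infty-\int|m|^2d\pi_{r-1}\longrightarrow0. \tag{10}$$
This has two consequences.

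(i) $M_h$ is a function of the ports and types of the branch and the pairs $(Z_g,U_g)$ at positive levels.

(ii) $M_h$ is a function of the labeled branch and its hints.

The first is immediate. For the second, condition on $\mathcal L_r$ and expand $M_h=\sum_E M_E$ in the orthogonal Hoeffding decomposition, indexed by sets $E$ of inputs at level $r$. If each input is erased with probability $\delta$, the best predictor of $M_h$ has mean square error
$$\sum_E\big(1-(1-\delta)^{|E|}\big)\|M_E\|^2\ge\delta\operatorname{Var}(M_h\mid\mathcal L_r).$$
One such predictor is $M^{(r)}$. By (10), the expected conditional variance tends to zero, which proves (ii).

*Step 4: The second coloring.* By (ii), $M_h$ and $Z_h$ can be defined simultaneously for all half-edges of the full Markov tree. Let $Y_h$ list the port, the type, $Z_g$, and $U_g$ for each $g$ at levels $0,\dots,r$ of the branch of $h$. Give $h$ the new color $(Y_h,Y_{h'})$, with exchange of the two entries as the involution. Let $\mu'$ be the resulting star law and $\nu'$ its color law.

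Let $\sigma_r$ be the channel from $c(h)$ to $Y_h$. The list $Y_h$ is a function of $\mathcal O_{r+1}$, $U_h$, and the $M_g$ at level $r+1$, so it tells no more about $c(h)$ than $(M_h,U_h)$ does. By (i), it determines $(M_h,U_h)$ in the limit. Hence $\sigma_r\to U_\varepsilon\pi_\infty$.

Let $Y_{\rm out}$ be the lists of the $d$ half-edges at the root, and $Y_{\rm in}$ those of their partners. The Markov property gives
$$H(\nu')=2H(Y\mid c)+I(c;Y,Y'),$$
$$H(Y_{\rm in}\mid\xi)=dH(Y\mid c)+I(x;Y_{\rm in}\mid\xi).$$
Consequently,
$$\Sigma(\mu')=H(Y_{\rm out}\mid\xi,Y_{\rm in})-J(\sigma_r).$$

Given $\xi$ and $Y_{\rm in}$, the only unknown entries of $Y_{\rm out}$ are the $d$ pairs $(Z_h,U_h)$. By (i), the conditional entropy of each $Z_h$ tends to zero as $r\to\infty$. Also, $H(U_h)\le h_2(\varepsilon)+\varepsilon\log|A|$. By (8), taking $\varepsilon$ small and then $r$ large gives
$$\Sigma(\mu')\le-J(\pi)+\eta/2.$$

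*Step 5: Finite networks.* By (ii), $Z_h$ agrees, with probability as close to one as desired, with a function of the labels and hints within a bounded distance. Use this function in place of $Z_h$.

On a $(\rho,\zeta)$-Markov network, draw independent hints and apply the resulting rule to the unfolded branches. The frequencies of the new labels have variance $O(1/N)$. Their means are arbitrarily close to $\mu'$ if the approximation is good, $\rho$ is large, and $\zeta$ is small. Some choice of hints therefore gives a coloring in the neighborhood of $\mu'$ provided by Lemma 4.1 with $\eta/2$. That lemma completes the proof. ∎

## 7. CONVERGENCE OF THE NETWORK OPTIMUM

Good solutions need not have Markov statistics. This section makes them Markov by rewiring a small fraction of the edges, at a small cost in relative entropy. Theorem 6.1 then forces $J^*$ to be small, and Theorem 5.1 transfers the solutions to every size.

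Put $w_*=\liminf\mathbb E_{Q_N}W^*/N$ and fix $\gamma>0$.

### 7.1. A Limit of Good Solutions

Choose $\beta>0$ with $\beta^{-1}\log|S|\le\gamma/2$, and define
$$P(\Gamma,s)=Q_N(\Gamma)\,\frac{e^{-\beta W(\Gamma,s)}}{\sum_{\tilde s}e^{-\beta W(\Gamma,\tilde s)}}.$$
Then $\mathbb E_PW\le\mathbb E_{Q_N}W^*+\gamma N/2$, and a switch changes $\log P$ by at most $8\beta$.

Let $B_h$ be the branch of $h$, unfolded into an infinite tree and carrying its descriptors. Let $B_h^R$ be its first $R$ levels beyond $h$, including $h$ itself. The empirical law $X_N$ of the pairs $(B_h,B_{h'})$ takes values in a compact space. Pass to a subsequence along which $\mathbb EW^*/N\to w_*$ and $X_N$ converges in law.

**LEMMA 7.1.** *Every $X$ in the support of the limit law satisfies $X\le e^{8\beta}X_1\otimes X_1$, where $X_1$ is the common marginal of its two coordinates.*

**PROOF.** Choose independent uniform half-edges $h$ and $g$. Replace the edges $hh'$ and $gg'$ by $hg$ and $h'g'$, obtaining $\Gamma^{\rm sw}$. The map $(\Gamma,h,g)\mapsto(\Gamma^{\rm sw},h,h')$ is an involution on triples with $h$ and $g$ on different edges.

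With probability $1-o(1)$, there is no short cycle near $h$, and $g$ is far from $h$. The switch then preserves $B_h^R$ and $B_{h'}^R$. It changes $X_N$ by $o(1)$. Thus, for finite branches $a,b$ and continuous $\phi\ge0$,
$$\mathbb E[\phi(X_N)X_N(a,b)]\le e^{8\beta}\,\mathbb E[\phi(X_N)X_{N,1}(a)X_{N,1}(b)]+o(1).$$
Passing to the limit proves the lemma. ∎

Choose $X$ in this support with $d\int w\,dX\le w_*+\gamma/2$. Its type marginal is $p$. Condition $P$ on events of probability $e^{-o(N)}$ on which $X_N\to X$ and the fraction of vertices on cycles of any fixed length tends to zero. Sufficiently slowly shrinking neighborhoods of $X$ provide such events. From now on $(\Gamma,s)$ has this conditioned law, so that
$$-\mathbb E\log P(\Gamma,s)=H(\Gamma,s)+o(N). \tag{11}$$

### 7.2. Rewiring

Choose $0<\delta<1/2$ so small that
$$d\,h_2(\delta)+\delta+4\beta d\delta\le\gamma. \tag{12}$$

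Let $A$ be the set of ordered pairs of possible values of $B_h^R$, with exchange as the involution. Put $c^\circ(h)=(B_h^R,B_{h'}^R)$. Independently with probability $\varepsilon$, *overwrite* the two colors of each edge by a uniformly random conjugate pair. The label frequencies of the resulting coloring $c$ converge to a positive star law $\mu$.

Also give each edge an independent uniform *time* in $\{1,\dots,k\}$, recorded on both of its halves. For a half-edge $h$ of time $j$, the *cluster* $C_h$ is the part of its branch that can be reached by edges of time less than $j$. It records the port of $h$ and, at each of its vertices, the type and all $d$ colors and times.

In the limit, consider the law of $(C_h,C_{h'})$ for a uniform half-edge of time $j$. Let $\Delta_j$ be its total variation distance from the law with the same marginals under which the clusters are independent given the color. We can choose $R$, and then $\varepsilon$, independently of $k$, so that
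$$\Delta_j\le\delta\ \text{ for all }j,\qquad d\big(h_2(\varepsilon)+2\varepsilon\log|A|\big)\le\delta,\qquad 3d^2\varepsilon\le\gamma/2. \tag{13}$$

To verify the first condition, use the density supplied by Lemma 7.1. Its conditional expectation given $c^\circ$ converges to it in $L^1$ as $R\to\infty$. So $X$ is arbitrarily close to a law under which the two branches are independent given $c^\circ$.

Unless the central edge is overwritten, each cluster is determined by its own branch, the color $c^\circ$ and time of that edge, and independent randomness on its own side. The clusters therefore have the same property, up to a further error $\varepsilon$. Finally, a law within $\eta$ of some conditionally independent law is within $6\eta$ of the one with its own marginals, by the triangle inequality.

The law $\mu$ is now fixed. In particular, it does not depend on the precision required in the next lemma. The construction is a sequential coupling in the spirit of Marton [23].

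**LEMMA 7.2.** *For every $\rho$ and $\zeta>0$, there are random networks $\Gamma'$, along the chosen subsequence, that have a $(\rho,\zeta)$-Markov coloring for $\mu$ with probability tending to one and satisfy $\mathrm{KL}(\Gamma')\le(\gamma+o(1))N$.*

**PROOF.** Take $k$ so large that independent uniform times on the edges of a ball of radius $\rho$ are distinct with probability greater than $1-\zeta/2$. Rewire the edges of times $j=1,\dots,k$ in turn. Types, states, and the colors and times of half-edges never change.

*One step.* At step $j$, the *kind* of a half-edge of time $j$ is its current cluster truncated at depth $2\rho$. Let $G(a,b)$ be the limiting law of the kinds at the two ends of an edge of time $j$. Let $G^\times$ be the law with the same marginals under which they are independent given the color. Their total variation distance $\delta_j$ is at most the current $\Delta_j$.

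Among the edges of time $j$ with kinds $a,b$, cut a uniformly chosen fraction $(G-G^\times)_+(a,b)/G(a,b)$. Let $\mathcal F$ be the set of half-edges freed. The symmetric tables $(G-G^\times)_+$ and $(G^\times-G)_+$ have the same marginals. So $\mathcal F$ has a color-respecting matching whose pair frequencies follow the second table. Rounding leaves $o(N)$ half-edges, which can be matched within conjugate colors.

Fix the integer table of such a matching, and rematch $\mathcal F$ uniformly subject to that table. The limiting law of the kinds is now $G^\times$. Later steps do not alter it.

*The later $\Delta_i$ do not increase.* Explore bounded neighborhoods of finitely many uniform vertices after step $j$. Sampling without replacement is asymptotically independent sampling, so the exploration has the following limit.

Each old edge of time $j$ is cut independently, with a probability determined by its two kinds. A freed half-edge of kind $a$ chooses a kind $b$ with probability proportional to $(G^\times-G)_+(a,b)$. It is then joined to an independent sample of the old branch of a freed half-edge of kind $b$. The same rule continues within that branch.

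Explorations from different uniform vertices are asymptotically independent and contain no cycles. Thus all local frequencies again converge in probability.

Now let $h$ have time $i>j$. For each edge of time $j$ in $C_h$, both kinds are determined by $C_h$. The new clusters of $h$ and $h'$ are therefore obtained by applying the same random map independently to the old ones. This map preserves the color of the central edge. It sends a conditionally independent law to a conditionally independent law, and it contracts total variation. So $\Delta_i$ does not increase. By (13), $\delta_j\le\delta$ at every step.

*The result is Markov.* Call the final network $\Gamma'$. A *pattern* is a subtree of a ball of radius $\rho$, with ports, labels, and times. Let $\mathrm{fr}(t)$ be the limiting number of occurrences per vertex of a pattern $t$.

Suppose the internal edges of $t$ have distinct times. Remove the latest edge, of color $c$ say, leaving patterns $t_1$ and $t_2$. Their presence is determined by the kinds at the two ends, and these are independent given $c$. Hence
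$$\mathrm{fr}(t)=\frac{\mathrm{fr}(t_1)\,\mathrm{fr}(t_2)}{d\,\nu(c)/k}.$$

The Markov tree with independent times satisfies the same recursion and has the same one-vertex frequencies. The two therefore agree on all patterns with distinct internal times. By the choice of $k$, the coloring of $\Gamma'$ is $(\rho,\zeta)$-Markov with probability tending to one.

*Entropy lost in one step.* Let $\Omega$ and $\Omega^+$ be the network with its states, colors, and times, before and after step $j$. Let $n_0$ be the number of color-respecting matchings of $\mathcal F$, and $n_1$ the number with the prescribed table. Expanding $H(\Omega,\mathcal F,\Omega^+)$ in two ways gives
$$H(\Omega)+\mathbb E\log n_1\le H(\Omega^+)+H(\mathcal F\mid\Omega^+)+\mathbb E\log n_0.$$

The set $\mathcal F$ covers a fraction $\delta_j$ of the new edges of time $j$. Thus
$$H(\mathcal F\mid\Omega^+)\le\frac{dN}{2k}h_2(\delta_j)+o(N).$$

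If $\delta_j>0$, put $G^*=(G^\times-G)_+/\delta_j$. Stirling's formula gives
$$\log\frac{n_0}{n_1}=\frac{dN}{2k}\,\delta_j\,I_{G^*}(a;b\mid c)+o(N).$$
Since $G^\times$ is conditionally independent, the mutual information is at most the relative entropy of $G^*$ with respect to $G^\times$. This is at most $\log(1/\delta_j)$. If $\delta_j=0$, then $|\mathcal F|=o(N)$ and $\log(n_0/n_1)=o(N)$.

Now $\delta_j\log(1/\delta_j)\le h_2(\delta_j)\le h_2(\delta)$. The total loss of entropy in the $k$ steps is therefore at most $dN\,h_2(\delta)+o(N)$.

*Removing the colors and times.* The times contribute exactly $\frac{dN}2\log k$ to the initial entropy, and at most this much to the final entropy.

The colors can be recovered from $(\Gamma',s)$ together with the list of overwritten half-edges and their old and new colors. To see this, write $(a_r(h),b_r(h))$ for $c^\circ(h)$ truncated at level $r$. The descriptor $a_0(h)$ is known. Suppose all the $a_r$ are known. If $g$ or its partner in $\Gamma'$ was overwritten, the list gives $b_r(g)$. Otherwise, $b_r(g)$ equals $a_r$ of that partner, because rewiring respects colors. Then $a_{r+1}(h)$ is determined by the descriptor of $h$ and the $b_r(g)$ at the other ports of its vertex. Induction recovers $c^\circ$, and hence $c$.

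By (13), the list has entropy at most $\delta N$. It follows that
$$H(\Gamma',s)\ge H(\Gamma,s)-\big(d\,h_2(\delta)+\delta+o(1)\big)N. \tag{14}$$

In expectation, at most $\delta dN/2+o(N)$ edges were replaced, and this takes at most as many switches. The network marginal of $P$ is $Q_N$. By (11), (12), and (14),
$$\mathrm{KL}(\Gamma')\le-H(\Gamma',s)-\mathbb E\log P(\Gamma',s)\le\big(d\,h_2(\delta)+\delta+4\beta d\delta+o(1)\big)N\le(\gamma+o(1))N.$$
∎

### 7.3. Transfer to Every Size

**PROOF OF THEOREM 3.1.** Let $T\pi=\pi$ and $0<\eta<J(\pi)$. Take $\rho$ and $\zeta$ from Theorem 6.1, and then $\Gamma'$ from Lemma 7.2. With probability tending to one, $\Gamma'$ lies in a set of $Q_N$-measure at most $e^{-(J(\pi)-\eta)N}$. Therefore
$$(J(\pi)-\eta-o(1))N\le\mathrm{KL}(\Gamma')\le(\gamma+o(1))N.$$
This proves $J^*(\mu)\le\gamma$, a statement that no longer refers to a subsequence.

For all large $N$, take $\widetilde\Gamma_N$ from Theorem 5.1. Call a vertex of type $\xi$ *consistent* if there is a state $s$ such that, at every port $i$, the first branch in its color begins with the descriptor $(i,\xi,s)$. Give each consistent vertex this state, and give the others arbitrary states. Inconsistent labels have $\mu$-probability at most $d\varepsilon$.

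On a color-respecting edge between consistent vertices, the cost $w(z_h,z_{h'})$ can be read from the color of $h$. The mean under $\nu$ of the value so read is at most $\int w\,dX+\varepsilon$. By (13),
$$\frac{\mathbb EW^*(\widetilde\Gamma_N)}N\le d\Big(\int w\,dX+\varepsilon+2d\varepsilon\Big)+o(1)\le w_*+\gamma+o(1).$$
Since $\mathrm{KL}(\widetilde\Gamma_N)\le(\gamma+o(1))N$, inequality (4) gives
$$\limsup_{N\to\infty}\frac{\mathbb E_{Q_N}W^*}N\le w_*+\gamma+2\sqrt{C_d\gamma}.$$
As $\gamma$ is arbitrary, the limit exists. ∎

This completes the proof of Theorem 2.1. For uniform demand in the unit square, the ratio of the PDP optimum to the TSP optimum on the same stops converges almost surely to $c_2/(\sqrt2\,\beta_{\rm TSP})$. This ratio is the asymptotic price of the precedence condition, and Stein's construction shows that it lies between $1$ and $4/3$. The proof gives neither its value nor a rate of convergence. It also leaves open demand distributions that have no joint density.
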